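# A CUBICALLY CONVERGENT ALGORITHM FOR DEGENERATE MINIMIZERS OF CONVEX ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An iteration based on gradients and Hessians is constructed for real analytic functions that are convex near a minimizer. The Hessian may be singular there and the minimizer need not be isolated. In exact arithmetic, for a generic choice of one auxiliary vector, the gradient norm and the objective gap converge locally with Q-order three. One iteration uses $O(r)$ evaluations, where $r$ is the number of distinct finite orders to which the gap vanishes along lines through the minimizer. The bound involves neither the size of these orders nor the dimension. It is optimal up to an absolute constant among deterministic iterations without memory, even if they may use derivatives of any fixed order.

AMS Mathematics Subject Classification : 90C25, 49M15, 65K05.
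Key words and phrases : Singular Hessian, Convex function of finite type, Newton's method, Cubic convergence, Evaluation complexity.

## 1. Introduction

Newton's method can be accelerated by sampling the derivative at more than one point. For a scalar equation, Jarratt [7] obtained order four from one function value and two derivative values, and Brent [1] obtained order $2m$ from one function value and $m$ derivative values. Weerakoon and Fernando [11] derived a third order scheme from the trapezoidal rule. Chakraborty and Panda [2] studied the trapezoidal scheme for minimizing a function $f$ of $s$ variables. Their Theorem 3.9 asserts local cubic convergence at a stationary point $\alpha$ near which $f$ is smooth and convex. The proof inverts $\nabla^2f(\alpha)$, and this restriction is essential: on one of their own test functions the scheme converges only linearly (Section 4).

Singular solutions have a large literature, whose early part is surveyed by Griewank [5]. Leykin, Verschelde and Zhao [8, 9] restore quadratic convergence at isolated singular roots of polynomial systems by deflation, which differentiates the system further and further according to its multiplicity structure. For an objective that is uniformly convex of degree $q$, Doikov and Nesterov [4] prove that a tensor method with derivatives up to order $p>q-1$ has order $p/(q-1)$ in the objective gap and the gradient norm. Welzel et al. [12] extend this to adaptive regularization and local uniform convexity. Davis and Drusvyatskiy [3] obtain near-linear convergence of a gradient method under convexity and fourth order growth. In the superlinear results among these, the information required grows with the degeneracy. For instance, the cubic rate in [4, 12] requires derivatives of order $3(q-1)$.

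This paper shows that, for convex analytic functions, the size of the degeneracy does not affect the number of evaluations needed for local cubic convergence. What matters is the number $r\le s$ of *distinct* finite orders of vanishing of $f-f(\alpha)$ along lines through $\alpha$. We give an iteration without memory that uses at most $11$ gradients and $500r$ Hessians. It needs a generic auxiliary vector but no prior knowledge of the orders, and near $\alpha$ it cubes both the gradient norm and the objective gap. We also prove that no deterministic iteration without memory, using derivatives of a fixed order at fewer than $r$ points (the current point included), has a fixed Q-order above one in these quantities on all such functions. The results are local and assume exact arithmetic.

The flag of subspaces attached to a convex function of finite type is due to Schulz [10]; see also [6]. Differentiating an equation along a generic direction until its root becomes regular is the idea of deflation [8, 9], and our sampling of Hessians is a form of Richardson extrapolation. The new ingredients are a seven-point sampling rule that works for every order of vanishing, and two convexity estimates that allow the subspaces to be corrected in overlapping groups at a total cost linear in $r$.

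Section 2 describes the algorithm. Section 3 proves its convergence and the lower bound. Section 4 compares it with earlier methods on test functions, which are collected in a table in the Appendix.

## 2. Proposing an algorithm for degenerate minimizers

We study the problem

$$(P)\qquad \min_{x\in\mathbb R^s} f(x)$$

near a point $\alpha$ with $\nabla f(\alpha)=0$. Put $f^*=f(\alpha)$ and assume the following.

**(H)** $f$ is $C^\infty$ and convex near $\alpha$, and is not constant on any neighborhood of $\alpha$. For each $u\in\mathbb R^s$, the function $t\mapsto f(\alpha+tu)-f^*$ either vanishes for all small $t$ or has a zero of finite order at $t=0$.

Every nonconstant real analytic function that is convex near $\alpha$ satisfies (H). By convexity, the vectors $u$ with $f(\alpha+tu)-f^*=O(t^k)$ form a subspace. Hence at most $s$ finite orders occur, and they are even because $f\ge f^*$ near $\alpha$. We call them the *orders* of $f$ and write

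$$k_1<\dots<k_r,\qquad w_j=1/k_j,\qquad w_{r+1}=0 .$$

Let $V_j$ be the subspace belonging to $k=k_j$, and let $V_{r+1}=L$ be the subspace of directions of infinite order. Then $\mathbb R^s=V_1\supset\dots\supset V_{r+1}$. An isolated minimizer corresponds to $L=\{0\}$.

The case of one variable explains the construction. If the order is $k\ge4$, then $f^{(k-1)}$ has a simple zero at $\alpha$. A Newton step for it needs the coefficients of $\zeta^{k-3}$ and $\zeta^{k-2}$ in $f''(x+\zeta)$. When $\zeta$ is about $|x-\alpha|^{1/2}$, the terms of this expansion decay on both sides of degree $k-3$. So a fixed number of samples gives the two coefficients accurately, however large $k$ is.

Fix $v\in\mathbb R^s$ and put $\kappa=6/5$, $\beta=\kappa^2$. The algorithm is assembled from three procedures.

**Detection at $x$.** Put $\lambda_0=\|\nabla f(x)\|$, $\lambda_j=\exp(-\sqrt{\log(1/\lambda_{j-1})})$ and $X_1=\mathbb R^s$. For $j=1,2,\dots$, let $Q$ be the orthogonal projector onto $X_j$ and let $A(\zeta)=Q\nabla^2f(x+\zeta Qv)Q$.

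1. If $X_j=\{0\}$ or $\|A(\lambda_j)\|\le\sqrt{\lambda_{j-1}}$, put $r=j-1$ and stop.
2. Take for $k_j$ the integer nearest to $2+\log_2(\|A(2\lambda_j)\|/\|A(\lambda_j)\|)$.
3. Let $X_{j+1}$ be spanned by the eigenvectors of $A(\lambda_j)$ in $X_j$ with eigenvalues at most $\sqrt{\lambda_j}\,\|A(\lambda_j)\|$. Put $U_j=X_{j+1}^\perp$.

Lemma 3.6 shows that these are the true values of $r$ and $k_j$.

**Probe of level $j$**, given $x$, a scale $\tau$ and a subspace $W_j$. Let $Q$ be the orthogonal projector onto $W_j\cap U_j$. Put $p=Qv$, $h=\tau^{w_j/2}$ and $\nu=\max(0,k_j-6)$. Determine matrices $C_n$ from

$$\sum_{n=\nu}^{\nu+6}C_n\zeta^n=Q\nabla^2f(x+\zeta p),\qquad \zeta=h,2h,\dots,7h. \tag{1}$$

Return

$$J_j=(k_j-2)!\,C_{k_j-2},\qquad g_j=(k_j-3)!\,C_{k_j-3}\,p,\qquad W_{j+1}=W_j\cap\ker J_j .$$

If $k_j=2$, take $g_j=Q\nabla f(x)$ instead, and evaluate it only when it is used.

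**Round at scale $\tau$.** Starting from $\overline W_1=U_r$, probe the levels $1,\dots,r-1$ and store the resulting subspaces $\overline W_2,\dots,\overline W_r$. Put $m=r$ and repeat the following *pass* until $m=0$.

1. Put $\theta=w_m$. Let $a$ and $c$ be the least indices with $w_a\le\beta\theta$ and $w_c\le2\beta\theta$.
2. Starting from $W_c=\overline W_c\cap U_m$, probe the levels $c,\dots,m$ at the current $x$.
3. Replace $x$ by $x-d$, where
$$d\in W_a,\qquad J_jd=g_j\quad(a\le j\le m). \tag{2}$$
4. Replace $m$ by the number of indices $j$ with $w_j>\kappa\theta$.

**The iteration.** Given $x^n$, compute $\varepsilon=\|\nabla f(x^n)\|$ and stop if $\varepsilon=0$. Otherwise run the detection at $x^n$, followed by ten rounds at the scales

$$\tau=\varepsilon,\ \varepsilon^{\kappa},\ \varepsilon^{\kappa^2},\ \dots,\ \varepsilon^{\kappa^9}. \tag{3}$$

The resulting point is $x^{n+1}$. Nothing else is carried to the next iteration.

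## 3. Convergence analysis of the algorithm

Subsection 3.1 collects the structure of $f$ near $\alpha$, and Subsection 3.2 derives the estimates we need. They yield the convergence theorem in Subsection 3.3. The lower bound is proved in Subsection 3.4.

### 3.1. Prerequisite.

Through Subsection 3.3 we normalize $\alpha=0$ and $f^*=0$. The notation is as follows.

- $D^nf(x)[u_1,\dots,u_n]$ is the $n$th derivative, and $p^n$ stands for $n$ copies of the argument $p$.
- $E_j=V_j\cap V_{j+1}^\perp$ for $j\le r$, and $E_{r+1}=L$.
- $\rho(x)=\max_{j\le r}\operatorname{dist}(x,V_{j+1})^{k_j}$.
- $A\lesssim B$, or $A=O(B)$, means $|A|\le CB$ for points near $0$ and small scales. The constant may depend on $f$, $v$, the fixed exponents and the constants in the hypotheses. The symbol $\asymp$ means that both inequalities hold.

The next two lemmas are essentially contained in the theory of Schulz [10]. We include proofs, which also cover $L\ne\{0\}$.

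**Lemma 3.1.** *Near $0$ one has $f\asymp\rho$. For small $\ell\in L$ and $e_i\in V_{j_i}$,*

$$D^nf(\ell)[e_1,\dots,e_n]=0\quad\text{if}\quad w_{j_1}+\dots+w_{j_n}<1. \tag{4}$$

*Proof.* By (H) and convexity, $f$ vanishes near $0$ on $L$. Convexity then gives $2f(x/2)\le f(\ell+x)\le\frac12f(2x)$. So it suffices to prove $f\asymp\rho$ at points $x=\sum_{j\le r}x_j$ with $x_j\in E_j$. For these, $\rho(x)\asymp\max_j\|x_j\|^{k_j}$.

The restriction of $f$ to $V_j$ has no Taylor terms of degree below $k_j$. Hence $f(x)\le\frac1r\sum_j f(rx_j)\lesssim\rho(x)$, and $t^{-1}f(\ell+\sum t^{w_j}x_j)$ stays bounded as $t\downarrow0$. Give the coordinates of $E_j$ the degree $w_j$. It follows that the Taylor expansion in $x$ at $\ell$ has no monomial of degree below one. Differentiating this statement in $\ell$ gives (4).

Consequently $t^{-1}f(\sum t^{w_j}x_j)$ converges, locally uniformly on $L^\perp$, to a nonnegative convex polynomial $P$. The zero set of $P$ is convex and contains the line through any two of its points, so it is a subspace. It is invariant under $x\mapsto\sum t^{w_j}x_j$, so with $x$ it contains every $x_j$. But $P(x_j)>0$ for $x_j\ne0$, since the order along $x_j$ is exactly $k_j$. Thus $P>0$ away from $0$, and compactness gives $f\gtrsim\rho$. $\square$

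**Lemma 3.2.** *Let $v_j$ be the orthogonal projection of $v$ onto $E_j$. For all $v$ outside a proper algebraic subset $Z$ of $\mathbb R^s$, each form $M_j=D^{k_j}f(0)[v_j^{k_j-2},\cdot,\cdot]$ is positive definite on $E_j$.*

*Proof.* On $E_j$, the form $M_j$ is a positive multiple of the Hessian at $v_j$ of the convex homogeneous polynomial $P_j=P|_{E_j}$. So it is positive semidefinite. Let $\gamma>0$ be the minimum of $P_j$ on the unit sphere, attained at $e$. The nonnegative function $P_j-\gamma\|\cdot\|^{k_j}$ vanishes at $e$, which makes $\nabla^2P_j(e)$ positive definite. Therefore $\prod_j\det(M_j|_{E_j})$ is a nonzero polynomial in $v$. Let $Z$ be its zero set. $\square$

From now on $v\notin Z$.

### 3.2. Weights and lemmas.

**Definition 3.3.** Let $\omega\ge0$. A vector $u$, which may depend on the scale $t$, has *$t$-weight $\omega$* if $\|u\|\lesssim1$ and $\operatorname{dist}(u,V_{j+1})\lesssim t^{w_j-\omega}$ for every $j\le r$.

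Such a vector also has every larger weight. Bounded linear combinations preserve weight.

**Lemma 3.4.** *If $\rho(x)\lesssim t$ and $u_i$ has $t$-weight $\omega_i$, then*

$$D^nf(x)[u_1,\dots,u_n]=O\big(t^{\,1-\omega_1-\dots-\omega_n}\big).$$

*Proof.* The $E_j$-component of $u_i$ is $O(t^{w_j-\omega_i})$ for each $j\le r+1$. So it suffices to prove the bound $O(t^{1-\sum w_{j_i}})$ for unit vectors $u_i\in E_{j_i}$. Expand in $x$ about its projection $\ell$ onto $L$. The $E_j$-component of $x-\ell$ is $O(t^{w_j})$, so (4) gives the bound for each Taylor term. The remainder of order $k_r$ is $O(t)$. $\square$

Convexity gives better bounds for two kinds of derivatives.

**Lemma 3.5.** *Let $\rho(x)\lesssim t$, $k=k_j$, $w=w_j$ and $0\le b\le\omega<w$. Suppose that the vectors $p_i$ and $e$ have $t$-weight $w$, that $\|e\|\lesssim t^b$, and that $u,u'$ have $t$-weight $\omega$. Then*

$$D^{k+1}f(x)[p_1,\dots,p_{k-1},u,u']=O(t^{w-\omega}), \tag{5}$$

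$$D^{k}f(x)[p_1,\dots,p_{k-2},u,e]=O(t^{b+w-\omega}). \tag{6}$$

*Proof.* By polarization we may take all $p_i$ equal to $p$. Put $q_{yz}(\zeta)=D^2f(x+\zeta p)[y,z]$. Convexity gives

$$q_{yz}^2\le q_{yy}q_{zz},\qquad 0\le q_{yy}(\zeta)\le q_{yy}(\zeta)+q_{yy}(-\zeta).$$

Thus only the even Taylor terms are needed to bound $q_{yy}$. Let $R=t^{w-b}$, so that $t^w\le R\le t^{w-\omega}$, and let $|\zeta|\le R$.

For $n\le k-2$, Lemma 3.4 bounds the $n$th coefficient of $q_{uu}$ by a constant times

$$t^{(k-2-n)w}\,t^{2(w-\omega)}\le R^{k-2-n}\,t^{2(w-\omega)}.$$

As $k$ is even, the rest of the even part is $O(R^k)$. Hence $q_{uu}\lesssim R^{k-2}t^{2(w-\omega)}$, and the same holds for $q_{u'u'}$.

For $n\le k-4$, the $n$th coefficient of $q_{ee}$ is $O(t^{(k-2-n)w})$, hence $O(t^{2b}R^{k-2-n})$. The rest of the even part is $O(\|e\|^2R^{k-2})$. Hence $q_{ee}\lesssim R^{k-2}t^{2b}$.

Now suppose that a function with bounded derivatives is at most $A$ in absolute value on $[-R,R]$. Taylor's formula and the equivalence of norms on polynomials show that its $n$th derivative at $0$ is $O((A+R^N)R^{-n})$ for every fixed $N>n$. Since $R$ is a positive power of $t$, the term $R^N$ is negligible for large $N$. Applying this to $|q_{ue}|\lesssim R^{k-2}t^{b+w-\omega}$ with $n=k-2$ gives (6). Taking $b=\omega$ and applying it to $|q_{uu'}|\lesssim R^k$ with $n=k-1$ gives (5). $\square$

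**Lemma 3.6.** *For $x$ near $0$ with $\varepsilon=\|\nabla f(x)\|>0$, one has $\rho(x)\lesssim\varepsilon$. The detection uses at most $2r+1$ Hessians and returns the true orders. Moreover $U_j\to V_{j+1}^\perp$ as $x\to0$.*

*Proof.* Convexity and Lemma 3.1 give $\rho(x)\lesssim f(x)\le\varepsilon\|x\|$. Let $\ell$ be the projection of $x$ onto $L$. Each $\lambda_j$ tends to $0$ with $x$. For $j\ge1$, both $\lambda_{j-1}$ and $\|x-\ell\|\lesssim\varepsilon^{w_r}$ are $O(\lambda_j^N)$ for every $N$.

Let $\Pi$ be the orthogonal projector onto $V_j$. We show by induction that $\|Q-\Pi\|\lesssim\lambda_{j-1}$ at step $j$. This is trivial for $j=1$. If it holds for some $j\le r$, then (4) gives, for $\zeta=\lambda_j$ and $\zeta=2\lambda_j$,

$$A(\zeta)=\frac{\zeta^{k_j-2}}{(k_j-2)!}\Big(D^{k_j}f(\ell)[v_j^{k_j-2},\Pi\,\cdot,\Pi\,\cdot]+O(\lambda_j)\Big).$$

By (4), Lemma 3.2 and continuity in $\ell$, the leading form is uniformly positive definite on $E_j$ and has kernel $E_j^\perp$. So the procedure does not stop, and it finds $k_j$. The threshold separates the eigenvalues of relative size $O(\lambda_j)$ from the others. The spectral projector of the latter is within $O(\lambda_j)$ of the projector onto $E_j$, which completes the induction.

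For $j=r+1$ we have $\|A(\lambda_j)\|\lesssim\lambda_r$, because $f$ vanishes on $L$ near $0$. So the procedure stops. $\square$

**Lemma 3.7.** *In a probe of level $j$, suppose that $\rho(x)\lesssim\tau$ and that the unit vectors $e\in W_j\cap U_j$ have $\tau$-weight $w_j$. Then for such $e$ and every $z$ of $\tau$-weight $2w_j$,*

$$e^TJ_jz=D^{k_j}f(x)[p^{k_j-2},e,z]+O(\tau^{3w_j/2}),$$

$$e^Tg_j=D^{k_j-1}f(x)[p^{k_j-2},e]+O(\tau^{3w_j/2}).$$

*Proof.* Write $k=k_j$, and let $q_n$ be the Taylor coefficients of $D^2f(x+\zeta p)[e,z]$ in $\zeta$. Lemma 3.4 gives $q_n=O(h^{2(k-3-n)})$. So $q_nh^n=O(h^{k+1})$ for $n\le k-7$. Since $\nu+6\ge k$, the Taylor remainder after degree $\nu+6$ is also $O(h^{k+1})$ at the nodes.

The matrix $(i^n)$, with $1\le i\le7$ and $\nu\le n\le\nu+6$, is invertible. Hence (1) gives $e^TC_nz=q_n+O(h^{k+1-n})$. Take $n=k-2$, and then $n=k-3$ with $z=p$. For $k=2$ the second formula is exact. $\square$

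### 3.3. Third order convergence.

We first show that a round at scale $\tau$ turns $\rho(x)\lesssim\tau$ into $\rho(x)\lesssim\sigma$, where $\sigma=\tau^\kappa$.

Put $F_j=V_j\cap U_j$. By Lemma 3.6, $F_j$ tends to $E_j$ as $x^n\to0$, and

$$U_j=F_1\oplus\dots\oplus F_j,\qquad V_j=F_j\oplus\dots\oplus F_r\oplus L,$$

with uniformly bounded projections. In this subsection $z_j$ denotes the $F_j$-component of a vector $z$. A bounded $z$ has $t$-weight $\omega$ exactly when $\|z_j\|\lesssim t^{w_j-\omega}$ for all $j\le r$. Likewise $\rho(x)\lesssim t$ means that $\|x_j\|\lesssim t^{w_j}$ for all $j\le r$.

**Step 1: the probes perform a block elimination.** Suppose that $W_j\subset U_m$ projects isomorphically onto $F_j\oplus\dots\oplus F_m$. Let $S_l:F_l\to W_j$, for $j\le l\le m$, be the corresponding lifts. Let $S_{il}$ be their components in $F_i$ for $i<j$. Call $W_j$ *adapted* if

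$$\|S_{il}\|\lesssim\tau^{w_i-w_l}. \tag{7}$$

Then $S_l$ maps unit vectors to vectors of $\tau$-weight $w_l$, and $W_j\cap U_j=S_jF_j$.

Probe an adapted $W_j$ at a point with $\rho(x)\lesssim\tau$, and put $K_l=J_jS_l$. The space $S_jF_j$ tends to $E_j$, and $p$ tends to the projection of $v$ onto $E_j$. By Lemmas 3.2 and 3.7, the map $K_j:F_j\to S_jF_j$ therefore has a bounded inverse. Lemmas 3.4 and 3.7 give

$$\|K_l\|\lesssim\tau^{w_j-w_l}\qquad(l>j). \tag{8}$$

The lifts of $W_{j+1}$ are

$$S_l'=S_l-S_jK_j^{-1}K_l, \tag{9}$$

so $W_{j+1}$ is adapted. By induction, all the stored spaces $\overline W_j$ are adapted. So are the spaces $\overline W_c\cap U_m$, whose lifts are those of $\overline W_c$ with $l\le m$.

We claim that at the start of every pass

$$\rho(x)\lesssim\tau,\qquad\|x_l\|\lesssim\sigma^{w_l}\quad(m<l\le r). \tag{10}$$

This holds for the first pass. Assume it for the current one, so that $W_c,\dots,W_m$ are adapted. Put $\eta=\tau^{\beta\theta}$. Let $y$ be the sum of the components of $x$ in $F_{m+1},\dots,F_r,L$, and let $z=x_a+\dots+x_m$. Since $w_i>\beta\theta$ for $i<a$,

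$$x=y+z+O(\eta),\qquad\rho(y)\lesssim\sigma,\qquad\|z\|\lesssim\tau^\theta. \tag{11}$$

**Step 2: the recomputed subspaces are more accurate.** For $c\le l\le m$ put $b_l=\min(\beta\theta,\,2\beta\theta-w_l)\ge0$. We prove by induction on $j=c,\dots,m$ that the lifts of $W_j$ satisfy

$$\|S_{il}\|\lesssim\sigma^{w_i-w_l}+\tau^{b_l}. \tag{12}$$

For $j=c$ this follows from (7), because $w_i>2\beta\theta$ for $i<c$.

Assume (12) for $W_j$. Fix $l>j$ and write $k=k_j$, $\Delta=w_j-w_l$. Note that $b_j+\Delta\ge b_l$ and $\eta\le\tau^{b_l}$. It suffices to show that

$$\|K_l\|\lesssim\sigma^\Delta+\tau^{b_l}. \tag{13}$$

Indeed, (13) bounds the $F_j$-component of (9). For $i<j$, the bounds (8), (12) and (13) give

$$\|S_{ij}\|\,\|K_l\|\lesssim\sigma^{w_i-w_j}(\sigma^\Delta+\tau^{b_l})+\tau^{b_j+\Delta}\lesssim\sigma^{w_i-w_l}+\tau^{b_l}.$$

If $\Delta\ge\beta\theta$, then (13) follows from (8). So let $\Delta<\beta\theta$. The error in Lemma 3.7 is $O(\eta)$, since $\beta<3/2$. It remains to bound

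$$T=D^kf(x)[p^{(1)},\dots,p^{(k-1)},u]$$

for bounded vectors $p^{(n)}\in S_jF_j$ and $u\in S_lF_l$.

Write $p^{(n)}=\tilde p^{(n)}+e^{(n)}$, where $e^{(n)}$ collects the components with $i<j$ and $\sigma^{w_i-w_j}<\tau^{b_j}$. Both parts have $\tau$-weight $w_j$. By (12), $\tilde p^{(n)}$ has $\sigma$-weight $w_j$ and $\|e^{(n)}\|\lesssim\tau^{b_j}$.

Replace the $p^{(n)}$ by the $\tilde p^{(n)}$ one at a time. By (6), with $t=\tau$, $\omega=w_l$ and $b=\min(b_j,w_l)$, this changes $T$ by $O(\tau^{b_j+\Delta}+\tau^{w_j})$. This error is allowed in (13), because $w_j\ge\theta+\Delta\ge\kappa\Delta$.

In the same way $u=\tilde u+O(\tau^{b_l})$, where $\tilde u$ has $\sigma$-weight $w_l$. Let $\tilde{\mathbf p}$ denote the list of the $\tilde p^{(n)}$. Using (11) and $\tau^{2\theta}\le\eta$, we obtain

$$T=D^kf(y)[\tilde{\mathbf p},\tilde u]+D^{k+1}f(y)[\tilde{\mathbf p},\tilde u,z]+O(\sigma^\Delta+\tau^{b_l}).$$

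The first term is $O(\sigma^\Delta)$ by Lemma 3.4. The second is $O(\tau^\theta)$, which suffices when $\kappa\Delta\le\theta$.

If $\kappa\Delta>\theta$, put $\omega=\max(w_l,\beta\theta)$. Then

$$w_j-\omega\ge(1+\kappa^{-1}-\beta)\theta=\tfrac{59}{150}\theta .$$

Both $\tilde u$ and $\tau^{-\theta}z$ have $\sigma$-weight $\omega$. So (5) bounds the second term by a constant times

$$\tau^\theta\sigma^{59\theta/150}=\tau^{184\theta/125}\le\tau^{180\theta/125}=\eta .$$

This proves (13), and hence (12).

**Step 3: the correction.** We have $W_a=\bigoplus_{j=a}^m(W_j\cap U_j)$, and $J_j$ annihilates the summands with index greater than $j$. Unit vectors of $W_a$ have $\tau$-weight $w_a\le2w_j$, so Lemma 3.7 applies to them. Thus (2) is a block lower triangular system with bounded blocks, and its diagonal blocks have bounded inverses. In particular $d$ is well defined.

Let $d^*\in W_a$ have the same components as $x$ in $F_a,\dots,F_m$. By (7) and (10), $\|d^*_i\|\lesssim\tau^{w_i}$ for all $i\le m$. Hence

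$$\|d^*\|\lesssim\tau^\theta,\qquad\rho(x-d^*)\lesssim\tau,\qquad x-d^*=y+O(\eta).$$

Let $a\le j\le m$, so that $b_j=\beta\theta$. By (12), the probe direction $p$ and every unit vector $e\in W_j\cap U_j$ lie within $O(\eta)$ of vectors of $\sigma$-weight $w_j$. Lemma 3.7, Taylor's formula and Lemma 3.4 at $y$ now give

$$e^T(g_j-J_jd^*)=D^{k_j-1}f(x-d^*)[p^{k_j-2},e]+O(\eta)=O(\sigma^{w_j}+\eta).$$

Write $d-d^*=\sum_{j=a}^m\xi^{(j)}$ with $\xi^{(j)}\in W_j\cap U_j$. Since $\sigma^{w_j}$ increases with $j$, forward substitution yields

$$\|\xi^{(j)}\|\lesssim\sigma^{w_j}+\eta\lesssim\tau^{w_j}.$$

The $F_i$-component of $\xi^{(j)}$ is then $O(\tau^{w_i})$ by (7), and it is $O(\sigma^{w_i}+\eta)$ by (12).

Therefore $\rho(x-d)\lesssim\tau$, and the components of $x-d$ with $a\le i\le m$ are $O(\sigma^{w_i}+\eta)$. If $w_i\le\kappa\theta$, then $\eta=\sigma^{\kappa\theta}\le\sigma^{w_i}$. The components with $i>m$ and the component in $L$ are unchanged. So (10) holds for the new value of $m$. When $m=0$, it says that $\rho(x)\lesssim\sigma$.

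**Step 4: the cost.** Level $j$ is probed in a pass only if $\theta\le w_j\le2\beta\theta$. From one pass to the next, $\theta$ grows by a factor greater than $\kappa$, and $\kappa^6>2\beta$. So each level is probed in at most six passes. Including the initial probes, a round uses at most $7r$ probes, that is, $49r$ Hessians.

A gradient is needed only if $k_1=2$ and $a=1$. This forces $\theta=1/2$, so it happens at most once in a round. One iteration therefore uses at most $11$ gradients and $490r+2r+1\le500r$ Hessians.

**Step 5: the order.** By Lemma 3.6 the first round starts with $\rho(x^n)\lesssim\varepsilon$. After the ten rounds (3),

$$f(x^{n+1})\lesssim\rho(x^{n+1})\lesssim\varepsilon^{\kappa^{10}},\qquad\kappa^{10}>6.19 .$$

Since $f\ge0$ and $\nabla f$ is Lipschitz near $0$, we have $\|\nabla f\|^2\lesssim f$ there. It follows that

$$\|\nabla f(x^{n+1})\|\lesssim\varepsilon^{3.09},\qquad f(x^{n+1})\lesssim f(x^n)^{3.09}.$$

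Near $0$, the excess over $3$ in the exponents absorbs the constants. Also $x^{n+1}-x^n\in U_r$, so $\|x^{n+1}-x^n\|\lesssim\varepsilon^{w_r}$. If $x^0$ is close to $0$, these step lengths have a small sum. The iterates then stay in the region where the estimates hold, and they converge. We have proved the following theorem.

**Theorem 3.8.** *Let $f$ satisfy (H) at a stationary point $\alpha$; for example, let $f$ be nonconstant, real analytic and convex near $\alpha$. Let $k_1<\dots<k_r$ be its orders. For every $v$ outside a proper algebraic subset of $\mathbb R^s$ depending on $f$ and $\alpha$, and every $x^0$ in a neighborhood of $\alpha$ depending on $f$ and $v$, the iteration of Section 2 is well defined. Each iteration uses at most $11$ gradients and $500r$ Hessians, and*

$$\|\nabla f(x^{n+1})\|\le\|\nabla f(x^n)\|^3,\qquad f(x^{n+1})-f^*\le\big(f(x^n)-f^*\big)^3 .$$

*The iterates stop at, or converge to, a local minimizer $\alpha'$, with $\|x^n-\alpha'\|\le C\,\|\nabla f(x^0)\|^{3^n/k_r}$. If $\alpha$ is an isolated minimizer, then $\alpha'=\alpha$.*

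### 3.4. Optimality of the number of evaluations.

The notation of this subsection is independent of the last one, and $x_j$ is now the $j$th coordinate of $x\in\mathbb R^r$. Fix $r\ge2$, a derivative order $d\ge2$ and a number $p>1$. Let $\Phi$ be a deterministic rule of the following kind. Given $x$, it receives the $d$-jet of $f$ (the value and all derivatives up to order $d$) at $x$ and at no more than $r-2$ further points, chosen adaptively. It then returns a point $\Phi_f(x)$. We construct one function on which $\Phi$ fails to have order $p$.

**A family of convex functions.** Put $N=n+(d+1)r+2$ and $k_j=2(2n)^{j-1}$, where $n\ge2$ is so large that

$$2(2N)^{r-1}<p\,(k_r-1). \tag{14}$$

For a power series $\varphi$, let $\|\varphi\|$ be the sum of the absolute values of its coefficients. Take real entire functions $\varphi_1,\dots,\varphi_r$ with $\|\varphi_j\|\le\gamma$, such that for $j<r$ the series $\varphi_j$ has no terms of degrees $1,\dots,n$. With $\chi=1+\|x\|^2$, define

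$$z_r=x_r+\varphi_r(x_r),\qquad B_r=\chi z_r^2,$$

$$z_j=x_j+\varphi_j(B_{j+1}),\qquad B_j=\chi\,(z_j^2+B_{j+1}^{2n})\quad(j<r),\qquad f=B_1 .$$

We claim that every $B_j$ is convex on $\Omega=\{\|x\|\le1/4\}$ if $\gamma=\gamma(n,r)$ is small. For $\gamma\le1/4$, the $B_j$ take values in $[0,1/2]$ on $\Omega$ and are uniformly bounded in $C^2(\Omega)$. Let primes denote derivatives along a unit vector. Since $|\chi'|\le1/2$ on $\Omega$, every smooth $z$ satisfies

$$(\chi z^2)''\ge z^2+z'^2+2\chi zz''. \tag{15}$$

We have $|z_r''|\lesssim\gamma|z_r'|$, so $B_r$ is convex. Suppose that $B=B_{j+1}$ is convex, and put $G=B^n$, which is convex too. Applying (15) to $z_j$ and to $G$ gives

$$B_j''\ge G^2+G'^2+2GG''-\chi^2(z_j'')^2 .$$

Here $z_j=x_j+\varphi_j(0)+Gg$, with $|g|\lesssim\gamma B$ and $|g'|+|g''|\lesssim\gamma$. As $B^2G''\lesssim G$, we get $(z_j'')^2\lesssim\gamma^2(GG''+G'^2+G^2)$. This proves the claim.

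For small $\gamma$, the function $f$ has exactly one zero $\alpha$ in $\Omega$, and it is an interior point. It is given by $\alpha_j=-\varphi_j(0)$ for $j<r$ and $\alpha_r+\varphi_r(\alpha_r)=0$. If the first nonzero coordinate of $u$ is $u_j$, then along $\alpha+tu$ we have $B_j\asymp t^2$ and $B_i\asymp B_{i+1}^{2n}$ for $i<j$. So the orders of $f$ are $k_1,\dots,k_r$, and $E_j$ is the $j$th coordinate axis. The map $x\mapsto(z_1,\dots,z_r)$ has an invertible derivative at $\alpha$.

**Choice of the function.** Start with all $\varphi_j=0$ and proceed in stages. We keep a finite list of *recorded* points, at each of which $B_r>0$, and hence every $B_j>0$. All later changes will preserve the $d$-jets of every $B_j$ at the recorded points. Constants in a stage may depend on the earlier stages.

At the start of a stage, take a small $h>0$ and record the point $q^0\in\Omega$ near the current zero at which $(z_1,\dots,z_r)=(0,\dots,0,h)$. At this point $\nabla\log B_j=\nabla\log\chi+2n\nabla\log B_{j+1}$ for $j<r$. Hence

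$$f(q^0)\asymp h^{k_r},\qquad\|\nabla f(q^0)\|\lesssim h^{k_r-1}. \tag{16}$$

Run $\Phi$ from $q^0$. Let $q^1,\dots,q^{r-2}$ be its further queries, with repetitions if it makes fewer, and let $q^{r-1}$ be its output. Put $\mu_r=h^2$ and $\mu_j=\mu_{j+1}^{2N}$. We arrange that

$$B_j\ge\mu_j\quad\text{at }q^0,\dots,q^{r-j}. \tag{17}$$

This is true for $j=r$. Assume it for $j+1$, put $\mu=\mu_{j+1}$, and let the rule name $q=q^{r-j}$. At the earlier points of the stage, $B_j\ge\mu^{2n}\ge\mu_j$ already holds. Before answering at $q$ and recording it, we make at most two changes.

First, if $B_r(q)=0$, add to $\varphi_r$ an arbitrarily small nonzero multiple of $\prod_y(t-y_r)^{d+1}$, where $y$ runs over the recorded points. Since $z_r(q)=0\ne z_r(y)$, we have $q_r\ne y_r$. So the change makes $B_r(q)>0$, and it preserves the recorded jets.

Second, suppose that $B_j(q)<\mu_j$. Let

$$\Pi(t)=\prod_y\big(1-t/B_{j+1}(y)\big)^{d+1},$$

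and let $P$ be the product of $\Pi$ and the Taylor polynomial of degree $n$ of $1/\Pi$ at $0$. Then $P(t)-1$ is divisible by $t^{n+1}$. At most $r$ recorded points belong to this stage, and $B_{j+1}\ge\mu$ at them. Hence

$$\|P\|\lesssim\mu^{-n-(d+1)r}=\mu^{2-N}.$$

Add $\mu^{N-1}P$ to $\varphi_j$. This change has norm $O(\mu)$, has no terms of degrees $1,\dots,n$, and preserves the recorded jets. Before the change, $|z_j(q)|<\mu^N$ and $B_{j+1}(q)^n<\mu^N$, so $P(B_{j+1}(q))=1+O(\mu^2)$. After it, $|z_j(q)|\ge\mu^{N-1}/2\ge\mu^N$ for small $h$. This gives (17).

At the end of the stage, $f(q^{r-1})\ge\mu_1=h^{2(2N)^{r-1}}$. By (14) and (16), for small $h$,

$$f(q^{r-1})>\max\big(f(q^0)^p,\ \|\nabla f(q^0)\|^p\big). \tag{18}$$

The changes in a stage are polynomials whose degrees are bounded independently of $h$ and whose coefficients can be made to tend to $0$ with $h$. In stage $\nu=1,2,\dots$, choose $h$ so small that $f(q^0)<1/\nu$ and that the changes $\sum c_it^i$ together satisfy $\sum|c_i|\nu^i\le2^{-\nu}\gamma$. The $\varphi_j$ then converge to entire functions of the required form.

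The limit function $f$ has all the recorded jets. So every run of $\Phi$ is reproduced on $f$, and (18) persists. The starting points tend to $\alpha$, the only zero of $f$ in $\Omega$. Finally, convexity gives $\|\nabla f\|\ge f$ on $\Omega$. This proves the following theorem.

**Theorem 3.9.** *Let $r\ge2$, $d\ge2$ and $p>1$. Let $\Phi$ be a deterministic iteration without memory on $\mathbb R^r$ that uses the $d$-jet of the objective at the current point and at no more than $r-2$ other points. Then there is a real analytic $f\ge0$, convex on a ball $\Omega$, with a single zero $\alpha$ in $\Omega$, interior to $\Omega$ and having exactly $r$ orders, and there are points $x^\nu\to\alpha$ such that*

$$f(\Phi_f(x^\nu))>f(x^\nu)^p>0 .$$

*Moreover, $\|\nabla f(\Phi_f(x^\nu))\|>\|\nabla f(x^\nu)\|^p$ whenever $\Phi_f(x^\nu)\in\Omega$.*

Since $p>1$ is arbitrary, allowing a constant factor that depends on $f$ does not rescue any fixed order above one. On the other hand, Theorem 3.8 applies to every function of this family with the single choice $v=(1,\dots,1)$, because the $E_j$ are the coordinate axes. So on this family the least number of evaluation points for a cubic iteration without memory lies between $r$ and $500r+11$.

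## 4. Comparison on test functions

The comparisons here are exact calculations; no machine experiments are reported. The scheme of [2] is

$$z=x-[\nabla^2f(x)]^{-1}\nabla f(x),\qquad x^+=x-2[\nabla^2f(x)+\nabla^2f(z)]^{-1}\nabla f(x).$$

For $f=x_1^2+x_2^k$, with $k\ge4$ even and $x_2\ne0$, it multiplies $x_2$ at every step by

$$\vartheta_k=1-\frac{2}{(k-1)\left(1+\left(\frac{k-2}{k-1}\right)^{k-2}\right)} .$$

Thus $\vartheta_4=7/13$, and $\vartheta_k\to1$ as $k\to\infty$. The scheme is affine invariant, so it has the linear rate $7/13$ on the function $(x_1-2)^4+(x_1-2x_2)^2$ of [2, Table 1].

For $x_1^2+x_2^4$ and $v_2\ne0$, the detection near $0$ finds the orders $2,4$ and the coordinate axes exactly, and the interpolation (1) is exact. The first pass solves $24v_2^2d_2=24v_2^2x_2$, and the second solves $2d_1=2x_1$. One round therefore reaches the minimizer. For larger $k$ the interpolation need not be exact, but Theorem 3.8 gives cubic convergence with the same bound on evaluations. Table 1 lists these cases. When the Hessian at the minimizer is nonsingular, the scheme of [2] is much cheaper and remains preferable.

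## 5. Conclusion

Local cubic convergence of the gradient norm and the objective gap can be obtained from gradients and Hessians at every minimizer of a locally convex analytic function, given a generic auxiliary vector. For deterministic iterations without memory, the worst-case number of evaluations is proportional to the number of distinct orders of vanishing, and the size of these orders does not enter. The constant $500$ has not been optimized. The neighborhood of convergence depends on the function and may be very small, and rounding errors have not been analyzed. It remains open whether methods with memory can reduce the dependence on $r$.

## 6. Appendix

TABLE 1 ($k\ge4$ even)

| Objective | Orders | Scheme of [2] | Derivative order required for a cubic rate in [4, 12] | Bound on Hessians in Theorem 3.8 |
|---|---|---|---|---|
| $\nabla^2f(\alpha)$ positive definite | $2$ | cubic | $3$ | $500$ |
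| $(x_1-2)^4+(x_1-2x_2)^2$ | $2,4$ | linear, ratio $7/13$ | $9$ | $1000$ |
| $x_1^2+x_2^k$ | $2,k$ | linear, ratio $\vartheta_k$ | $3(k-1)$ | $1000$ |
| $x_1^2+(x_2^2+\dots+x_s^2)^{k/2}$ | $2,k$ | linear, ratio $\vartheta_k$ | $3(k-1)$ | $1000$ |
| $(x_1-x_2)^k$ | $k$ | undefined | not uniformly convex | $500$ |
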